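# Growing Pains: Sharp Rates for Variable Projection Boosting with Widening Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

VPBoost builds an additive ensemble of small networks whose linear weights solve a ridge problem. Its theory offers a fast rate only when the weak learners become highly expressive. We determine what can be gained by widening them as the ensemble grows.

Consider squared loss, exact training, a target in the convex hull of the neurons, and widths $k_m\sim c\,m^a$. We compute the exact worst-case exponent $P(a)$ of the loss after $m$ rounds. The upper bound holds for every ridge parameter, and the matching lower bound holds at zero ridge and in the small-ridge limit. The exponent is set by a bin packing problem and has a phase transition at $a=1/5$.

For $a\ge1/5$, the loss decays like $n^{-1/3}$ in the total number $n$ of neurons, whereas joint training achieves $1/n$. For $a<1/5$, the decay in $n$ is slower still. For $a\le1/10$, widening is polynomially slower *per round* than never widening. We also prove that, with any positive ridge, no width schedule attains the rate $1/n$.

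## 1 Introduction

Chowdhary, Newman and Verma (2026) introduced VPBoost, which trains each weak learner by variable projection and then freezes it. They prove convergence under subspace regularity conditions. They obtain a superlinear rate when the learners become expressive enough to imitate Newton steps, and they note that this conflicts with the learners being weak. Their framework lets the class of learners change from round to round, and their experiments compare ensembles with single networks of similar capacity.

This suggests strengthening the guarantee by adding neurons gradually. If round $m$ uses $k_m$ neurons, the ensemble has $n_m=k_1+\dots+k_m$ of them. A jointly trained network of that size has loss $O(1/n_m)$ on the convex hull of the neurons. One might expect boosting to approach this rate as more of the training is done jointly. We show that it does not.

- **Exact Exponent (Theorems 5 and 6):** For $k_m\sim c\,m^a$, the worst-case exponent at zero or vanishing ridge is an explicit number $P(a)$. It equals $(1+a)/3$ if $a\ge1/5$, and lies strictly between $1/3$ and $(1+a)/3$ if $a<1/5$.
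- **A Packing Mechanism (Section 3):** To revise an earlier learner, a new one may have to spend as many neurons as the earlier one did. Old learners thus act as items, and the new learner acts as a bin. The critical distribution of item sizes packs perfectly exactly when $a\ge1/5$.
- **A Barrier for All Schedules (Theorem 7):** With any positive ridge, the worst-case loss is $e^{\Theta(J_m)}/n_m$, where $J_m\to\infty$ counts the dyadic scales visited by $n_1,\dots,n_m$.
- **Separations (Section 5):** Widening can be slower than every constant width on the same instance. The ensemble can also be polynomially worse than one network of its last width, trained alone.

Section 2 fixes the model and Section 3 defines the exponent. Section 4 develops three tools and states the theorems. Section 5 draws consequences, and Section 6 lists what remains open. The theorems are proved in the appendices.

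### 1.1 Literature Review

**Boosting under alignment conditions.** Lu and Mazumder (2020), Chowdhary et al. (2026) and Zozoulenko et al. (2026) assume that weak learners keep a fixed alignment with a gradient or Newton direction. For squared loss, this gives geometric convergence, with a constant that can degenerate as the sample grows. We assume no alignment and seek bounds that are uniform in the sample size.

**Matching pursuit.** At width one and zero ridge, the method is matching pursuit. DeVore and Temlyakov (1996) bounded its squared error by $m^{-1/3}$. Konyagin and Temlyakov (1999) improved the exponent, and Sil'nichenko (2004) reached $O(m^{-2\alpha})$ with $\alpha=0.182\ldots$. Klusowski and Siegel (2023), building on Livshitz and Temlyakov (2003) and Livshits (2009), proved that $\alpha$ is sharp. This is the closest earlier work.

We borrow from these constructions the idea of prescribing self-similar residuals and reading off a dictionary from them. They compare the intended step with single atoms. Here it must beat every $k_m$-term combination. One outcome is that the DeVore–Temlyakov exponent, although not sharp at width one, is sharp in $n_m$ for widening learners.

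**Wider steps.** Liu and Temlyakov (2010) select several atoms per step from incoherent dictionaries. Ainsworth and Dong (2021) and Wang and Lai (2023) fit successive residuals with new networks, the former with increasing widths. The iteration in the lower bound of Theorem 7 is a relative of the hierarchical decomposition of Tadmor, Nezzar and Vese (2004). We know of no earlier sharp rate for growing widths.

**Bin packing.** Dual feasible functions are classical (Lueker, 1983; Fekete and Schepers, 2001). So is the perfect packing of decreasing size densities (Karmarkar, 1982; Loulou, 1984), which we reprove in the form needed.

| Widths | Ridge | Worst-case squared error | Source |
|---|---|---|---|
| One network, $n$ neurons | any | $1/n$ | Maurey (Pisier, 1981) |
| $k_m=1$ | $0$ | $m^{-0.365\ldots}$ | Sil'nichenko; Klusowski–Siegel |
| $k_m\sim cm^a$, $a<1/5$ | $0$ or $\to0$ | $m^{-P(a)}$ | Theorems 5, 6 |
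| $k_m\sim cm^a$, $a\ge1/5$ | $0$ or $\to0$ | $n_m^{-1/3}$ | Theorems 5, 6 |
| Arbitrary | $>0$ | $e^{\Theta(J_m)}/n_m$ | Theorem 7 |

*Table 1: Worst-case rates, up to arbitrarily small changes in the exponents.*

## 2 Background

### 2.1 VPBoost with Growing Widths

Let $\mathcal F$ be a real Hilbert space, such as $L^2(\mu)$, and let $\mathcal Z\subset\mathcal F$ be a set of features, which we call *neurons*.

**Assumption 1 (Bounded Neurons and Target).** Every $z\in\mathcal Z$ has $\|z\|\le1$, and the target $y$ lies in the closed convex hull of $\pm\mathcal Z$.

A featurizer of width $k$ is a list $A=[z_1,\dots,z_k]$ of neurons, with repetitions allowed. Fix $\lambda\ge0$ and set $r_0=y$. Round $m$ computes

$$
(A_m,\mathbf w_m)\in\operatorname*{arg\,min}_{A\text{ of width }k_m,\ \mathbf w}\ \|r_{m-1}-A\mathbf w\|^2+\lambda\|\mathbf w\|^2,\qquad h_m=A_m\mathbf w_m,\qquad r_m=r_{m-1}-h_m. \tag{2.1}
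$$

For $\lambda>0$, this is VPBoost with squared loss, exact weak learner training, and no penalty on the nonlinear weights. Indeed, its quadratic model is then exact, so the reduction ratio equals one, every learner is accepted, and $\lambda$ never changes.

A *run* is any sequence satisfying (2.1). We write $E_m=\|r_m\|^2\le1$.

### 2.2 The Gain of a Featurizer

Define the *cost* of a network by $Q=\|A\mathbf w\|^2+\lambda\|\mathbf w\|^2$. Eliminating the linear weights gives the *gain*

$$
\gamma(A,r):=\|r\|^2-\min_{\mathbf w}\big(\|r-A\mathbf w\|^2+\lambda\|\mathbf w\|^2\big)=\sup_{\mathbf w}\frac{\langle r,A\mathbf w\rangle^2}{\|A\mathbf w\|^2+\lambda\|\mathbf w\|^2}. \tag{2.2}
$$

Round $m$ maximizes $\gamma(\cdot,r_{m-1})$. By the normal equations, the maximum $\gamma_m$ satisfies

$$
\gamma_m=\|h_m\|^2+\lambda\|\mathbf w_m\|^2\le E_{m-1}-E_m. \tag{2.3}
$$

### 2.3 A Note on Notation

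A schedule has *degree* $a>0$ if it is nondecreasing and $k_m/m^a$ has a finite positive limit. The letter $K$ denotes constants that may change between occurrences. We use the convention $0/0=0$.

## 3 Widening as a Packing Problem

A function $u:(0,1]\to[0,1]$ is *dual feasible* if $\sum_i u(t_i)\le1$ for every finite list with $\sum_it_i\le1$. In our setting, $u(t)$ is the gain available from revising an old learner of relative width $t$, as a fraction of the current gain. Optimality of the current learner forces this function to be dual feasible.

For $\eta\ge1$, let

$$
I(\eta)=\int_0^1\sqrt{t^\eta+(1-t)^\eta}\,dt .
$$

The map $\eta\mapsto\eta+2+2/I(\eta)$ increases continuously from $5$ to $\infty$.

**Definition (Packing Exponent).** If $a\ge1/5$, set $\eta=1$. If $a<1/5$, let $\eta>1$ solve $\eta+2+2/I(\eta)=1/a$. Define

$$
P=P(a)=\begin{cases}\dfrac{1+a}{3},&a\ge\frac15,\\[2mm] \dfrac{2}{2+(\eta+2)I(\eta)},&a<\frac15.\end{cases}
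$$

For $a<1/5$, equivalently $P=2a/I(\eta)=1-a(\eta+2)$. In this case the integrand of $I$ is less than $t^{\eta/2}+(1-t)^{\eta/2}$ and at least $\max(t,1-t)^{\eta/2}$. By Cauchy–Schwarz, it also exceeds $t^{(\eta+1)/2}+(1-t)^{(\eta+1)/2}$ almost everywhere. Integrating these three bounds gives

$$
\frac13<P(a)\le\frac1{3-2^{-\eta/2}},\qquad P(a)<\frac{1+a}3\qquad(a<1/5). \tag{3.1}
$$

The extremal function and an associated increasing weight are

$$
u_\star(t)=\frac{t^\eta}{t^\eta+(1-t)^\eta},\qquad W(x)=x^{(1+P)/2}\sqrt{u_\star(x^a)}.
$$

**Lemma 1 (Optimal Packing).** *The function $u_\star$ is dual feasible. Every measurable dual feasible $u$ satisfies*

$$
\int_0^1\frac{u(x^a)}{W(x)}\,dx\ \le\ \int_0^1\frac{u_\star(x^a)}{W(x)}\,dx=\int_0^1x^{-1-P}W(x)\,dx=\frac1P .
$$

*Proof.* If $\sum t_i\le1$, then $(1-t_i)^\eta\ge\sum_{l\ne i}t_l^\eta$. Hence $u_\star(t_i)\le t_i^\eta/\sum_l t_l^\eta$, which proves dual feasibility.

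The substitution $t=x^a$ turns $dx/W(x)$ into $a^{-1}g(t)\,dt$, where $g(t)=t^{(1-P)/(2a)-1}u_\star(t)^{-1/2}$.

**Case 1: $a<1/5$.** Here $g(t)=\sqrt{t^\eta+(1-t)^\eta}$ is symmetric about $1/2$. Since $u(t)+u(1-t)\le1$, we get $\int ug\le I(\eta)/2=a/P$, with equality for $u_\star$.

**Case 2: $a\ge1/5$.** Here $u_\star(t)=t$, the density $g(t)=t^{(1-5a)/(3a)}$ is nonincreasing, and $\int tg=a/P$. Starting from $g^0=g$, define on $(0,2^{-s})$

$$
g_s(t)=g^s\big(\max(t,2^{-s}-t)\big),\qquad g^{s+1}=g^s-g_s .
$$

By induction, $g^{s+1}$ is nonnegative and nonincreasing, and vanishes for $t\ge2^{-s-1}$. Thus $g=\sum_sg_s$, with $g_s\ge0$ symmetric on $(0,2^{-s})$.

A bin holds $2^s$ copies of the pair $(t,2^{-s}-t)$, so $u(t)+u(2^{-s}-t)\le2^{-s}$. By symmetry, $\int ug_s\le\int tg_s$. Summing over $s$ completes the proof. ∎

## 4 Convergence Analysis

Section 4.1 provides the competitors used in the upper bounds. Sections 4.2 and 4.3 provide the residuals and neurons used in the sharp lower bound. Section 4.4 states the theorems.

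### 4.1 Competitors Obtained by Sampling

The first tool is a form of Maurey's argument.

**Lemma 2 (Sampled Competitors).** *Let $X_1,\dots,X_q$ be independent, finitely valued random networks whose widths always sum to at most $k_{m+1}$. With $S=\sum_s\mathbb EX_s$,*

$$
\langle r_m,S\rangle^2\le\gamma_{m+1}\Big(\|S\|^2+\sum_s\mathbb E\,Q(X_s)\Big).
$$

*Proof.* Concatenate the networks into one network $X$, padding with zero weights. By (2.2), $\langle r_m,X\rangle^2\le\gamma_{m+1}Q(X)$. Independence gives $\mathbb EQ(X)\le\|S\|^2+\sum_s\mathbb EQ(X_s)$. Take expectations and apply Jensen's inequality. ∎

We use two samplers.

- For a set $\mathcal I$ of past rounds, the *round sampler* returns $|\mathcal I|h_j$, with $j$ uniform on $\mathcal I$. Its mean is $\sum_{\mathcal I}h_j$ and its expected cost is $|\mathcal I|\sum_{\mathcal I}\gamma_j$.
- For a convex combination of $\pm\mathcal Z$, the *neuron sampler* returns one signed neuron, with that combination as its mean and with cost at most $1+\lambda$. Passing to a limit extends its use to the closed convex hull.

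### 4.2 A Slowly Decaying Residual Sequence

**Lemma 3 (Slow Residuals).** *Let $p>P$. There are $\delta,x_1,\sigma,\kappa\in(0,1)$ and a smooth nondecreasing function $\Psi$ on $[0,1]$, equal to $0$ on $[0,\delta]$ and to $1$ on $[x_1,1]$, such that*

$$
x^{1+p}\Psi'(x)^2\le\sigma p^2u_\star(x^a). \tag{4.1}
$$

*Moreover, for the symmetric kernel given by $G(i,j)=j^{-p}\Psi(i/j)$ when $0<i\le j$, the kernel $G(i,j)-\kappa\max(i,j)^{-p}$ is positive semidefinite.*

*Proof.* Let $f(s)=Pe^{Ps}W(e^{-s})$ for $s\ge0$. Then $f(0)=P$, and $\int_0^\infty f=1$ by Lemma 1. The function $f$ decreases. It equals $Pe^{-Ps}$ when $a\ge1/5$, and otherwise it equals $Pe^{-(1-P)s/2}u_\star(e^{-as})^{1/2}$ with $P<1$.

Put $\chi(s)=\int_s^\infty f$ and $\Phi(s)=e^{-p|s|/2}\chi(|s|)$. On $(0,\infty)$,

$$
\Phi''=e^{-ps/2}\big(p^2\chi/4+pf-f'\big)>0,\qquad \int_0^\infty\Phi''=p/2+P.
$$

Two integrations by parts give

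$$
\xi^2\widehat\Phi(\xi)=2\int_0^\infty(1-\cos\xi s)\,\Phi''(s)\,ds. \tag{4.2}
$$

Thus $\widehat\Phi>0$ everywhere. By the Riemann–Lebesgue lemma, $\xi^2\widehat\Phi(\xi)\to p+2P>3P$ as $|\xi|\to\infty$.

We now cut $f$ off at both ends. Choose a smooth nondecreasing $\vartheta$, equal to $0$ near $0$ and to $1$ on $[1,\infty)$, such that

$$
\int\cos(\xi s)\,\vartheta'(s)\,ds\ge-\tfrac14\quad\text{for all }\xi.
$$

Since $\sin\xi/\xi>-0.22$, it suffices to take $\vartheta'$ close in $L^1$ to the uniform density on $[0,1]$.

Set $f_\omega(s)=f(s)\vartheta(s/\omega)(1-\vartheta(\omega s))$, and define $\chi_\omega$ and $\Phi_\omega$ from $f_\omega$ as above. As $\omega\downarrow0$, we have $\Phi_\omega\to\Phi$ in $L^1$. The product rule and dominated convergence also give

$$
\Phi_\omega''=\Phi''-P\omega^{-1}\vartheta'(\cdot/\omega)+o(1)\quad\text{in }L^1(0,\infty).
$$

Identity (4.2) holds for $\Phi_\omega$ as well. Hence, uniformly in $\xi$,

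$$
\xi^2\widehat\Phi_\omega(\xi)\ge\xi^2\widehat\Phi(\xi)-\tfrac52P-o(1).
$$

For small $\omega$, the right side is at least $P/4$ outside a fixed compact set. On that set, $\widehat\Phi_\omega\to\widehat\Phi>0$ uniformly. So, for small $\omega$, the function $(1+\xi^2)\widehat\Phi_\omega(\xi)$ is bounded below by a positive constant.

Fix such an $\omega$ for which also $Z:=\chi_\omega(0)>P/p$. Set $\Psi(x)=\chi_\omega(-\log x)/Z$. Since $f_\omega\le f$ and $x^{p-P}\le1$, inequality (4.1) holds with $\sigma=(P/(pZ))^2$.

Finally, $\Phi_\omega(s)/Z-\kappa e^{-p|s|/2}$ has a nonnegative Fourier transform for small $\kappa$, so it is positive definite. Evaluate it at $s=\log(j/i)$ and multiply by $(ij)^{-p/2}$ to obtain the last claim. ∎

### 4.3 Neurons That Work Only in Blocks

The next tool hides a direction among $k_j$ neurons so that nearly all of them are needed to recover it.

Let $e_j\neq0$ be vectors in a subspace $\mathcal V$, and let $\beta_j>0$. Take orthonormal vectors $\zeta_{j,i}\perp\mathcal V$. *Block $j$* consists of the neurons

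$$
z_{j,i}=\frac{\beta_j}{\sqrt{k_j}}\,e_j+\zeta_{j,i}-\frac1{k_j}\sum_{l=1}^{k_j}\zeta_{j,l},\qquad1\le i\le k_j. \tag{4.3}
$$

They have norm at most one when $\beta_j\|e_j\|\le1$.

**Lemma 4 (Indivisible Blocks).** *Let $r\in\mathcal V$.*

*(i) Suppose $A$ contains $q_j$ neurons of block $j$, counted with multiplicity. For $q_j>0$, put $\varphi_j=q_j/k_j$ and*

$$
\pi_j=\beta_j^{-2}\big[(1/\varphi_j-1)_++\lambda/\varphi_j\big].
$$

*Then, for every $v\in\mathcal V$,*

$$
\gamma(A,r)\le\|v\|^2+\sum_{j:\,q_j>0}\frac{\langle r-v,e_j\rangle^2}{\pi_j}. \tag{4.4}
$$

*(ii) Among featurizers with $k_j$ neurons, all from block $j$, the largest gain is $\langle r,e_j\rangle^2/(\|e_j\|^2+\lambda/\beta_j^2)$. The only function attaining it is $\langle r,e_j\rangle e_j/(\|e_j\|^2+\lambda/\beta_j^2)$.*

*Proof.* Let $s_j$ be the sum of the weights on block $j$, and set $t_j=\beta_js_j/\sqrt{k_j}$. The block contributes $t_je_j$ in $\mathcal V$. By Cauchy–Schwarz, its component orthogonal to $\mathcal V$ has squared norm at least $s_j^2(1/q_j-1/k_j)_+$, and its ridge penalty is at least $\lambda s_j^2/q_j$. Therefore

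$$
Q\ge\Big\|\sum_jt_je_j\Big\|^2+\sum_j\pi_jt_j^2.
$$

Apply Cauchy–Schwarz to $\langle r,A\mathbf w\rangle=\langle v,\sum t_je_j\rangle+\sum t_j\langle r-v,e_j\rangle$ to obtain (i).

In (ii), the objective is at least $\|r-t_je_j\|^2+\lambda t_j^2/\beta_j^2$. Equality requires the orthogonal component to vanish, and holds for equal weights on the whole block. Minimize over $t_j$. ∎

### 4.4 Sharp Worst-Case Rates

All instances below satisfy Assumption 1.

**Theorem 5 (Upper Bound for Polynomial Widths).** *Fix a schedule of degree $a$, a ridge $\lambda\ge0$, and $p<P(a)$. There is a constant $C$ such that $E_m\le Cm^{-p}$ for every instance, every run and every $m\ge1$.*

*Proof.* See Appendix A.

**Theorem 6 (Matching Lower Bound).** *Fix a schedule of degree $a$ and $p>P(a)$. There is $\lambda_0>0$ such that, for each $\lambda\in[0,\lambda_0]$, some instance has the following properties:*

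1. *The target is an average of finitely many neurons.*
2. *Each problem (2.1) has a minimizer, and $h_m$ is unique.*
3. *For some $c>0$, we have $E_m\ge c\,m^{-p}$ for all $m\ge1$.*

*Proof.* See Appendix B.

Since $n_m\asymp m^{1+a}$, the exponent in the total number of neurons is $P(a)/(1+a)$. It equals $1/3$ for all $a\ge1/5$ and is smaller otherwise.

The last theorem covers every positive ridge and every schedule. Let $J_m$ be the number of distinct values among $\lfloor\log_2n_1\rfloor,\dots,\lfloor\log_2n_m\rfloor$. Note that $J_m\to\infty$ always.

**Theorem 7 (No Schedule Matches Joint Training).** *Let $\lambda>0$, and let $(k_m)$ be any sequence of positive integers.*

*(i) Every run satisfies $E_m\le(1+\lambda)\big(1+2\sqrt{1+1/\lambda}\big)^{2J_m}/n_m$.*

*(ii) There is an instance whose target is a single neuron, for which every $h_m$ exists and is unique, and $E_m\ge c\,e^{J_m/25}/n_m$ for all $m\ge1$. Here $c>0$ depends only on $\lambda$.*

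*Proof.* See Appendix C.

The condition $\lambda>0$ cannot be dropped from (ii). If $\lambda=0$ and $k_m\ge2n_{m-1}$, a learner can cancel the whole ensemble and approximate $y$ with its remaining neurons. Maurey's bound then gives $E_m\le1/(k_m-n_{m-1})\le3/n_m$.

## 5 Consequences

**Widening can be slower than not widening.** Let $\lambda=0$ and $a\le1/10$. Since $I(4)\ge7/12$, we have $\eta>4$, so (3.1) gives $P(a)<4/11$. Theorem 6 provides an instance with $E_m\ge c\,m^{-4/11}$.

On the same instance, boosting at any constant width $k$ is matching pursuit over the normalized $k$-term combinations. The target lies in their closed symmetric convex hull, so Sil'nichenko's bound gives $E_m=O(m^{-0.364})$. As $4/11<0.364$, the widening ensemble is polynomially worse after the same number of rounds.

**The ensemble can lose to a single learner.** One learner of width $k_m$, trained directly on $y$, has loss at most $(1+\lambda)/k_m=O(m^{-a})$ by Maurey's argument. For $a>1/2$ we have $P(a)<a$. The ensemble of Theorem 6 is then polynomially worse.

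**A large ridge does not remove the polynomial loss.** For any schedule of degree $a$, we have $J_m=\log_2n_m+O(1)$. Theorem 7 therefore gives instances with $E_m\ge c\,n_m^{-0.95}$ for every $\lambda>0$.

**The examples occur with finite samples and smooth featurizers.** Fix a number of rounds, and keep only the neurons $z_1,\dots,z_d$ used by the target or selected in those rounds. This does not change those rounds. Embed their span isometrically into the mean-zero functions on $d+1$ data points. The optimal initial constant of VPBoost is then zero.

Now set $z_\theta=\sum_i\psi(\theta-i)z_i$, where $\psi$ is a smooth bump supported in $(-1/2,1/2)$ with $0\le\psi\le1=\psi(0)$. Every $z_\theta$ is a shrunken copy of some $z_i$. Replacing it by $z_i$ and shrinking its weight preserves the function and does not increase the penalty. So this smooth parametric family produces the same residuals.

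## 6 Conclusion

Making the weak learners of VPBoost more expressive does not, by itself, yield the guarantees of joint training. At small ridge, polynomial widening gives at best the exponent $1/3$ in the number of neurons. At any positive ridge, every schedule loses an unbounded factor.

The lower bounds use purpose-built neurons and samples that grow with the horizon. They are therefore consistent with the fixed-sample theorems of Chowdhary et al. (2026), and they do not settle the rate for a particular activation function. The exact exponent for a fixed $\lambda>0$ also remains open. Measured in neurons, it lies between $P(a)/(1+a)$ and $0.95$, and it tends to the former as $\lambda\to0$.

## Appendix A: Proof of Theorem 5

We may assume $p>0$. Suppose that $m^pE_m$ is unbounded over runs and rounds. Consider the first round at which it exceeds a large level. Since $E_j\le1$, this gives indices $m\to\infty$, each with its own run, such that

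$$
B:=(m+1)^pE_{m+1}\ge1,\qquad E_j\le Bj^{-p}\quad(1\le j\le m).
$$

By monotonicity of $E_j$ and (2.3),

$$
E_m\sim Bm^{-p},\qquad\gamma_{m+1}\le pBm^{-p-1}. \tag{A.1}
$$

Fix $\theta\in(0,1)$ and a large integer $L$. Put $\delta=\theta^L$ and $l=\lfloor\delta m\rfloor$. For $0\le i<L$, let $\mathcal I_i$ be the set of rounds in $(\theta^{i+1}m,\theta^im]$, and let $H_i=\sum_{j\in\mathcal I_i}h_j$. Then

$$
E_m=\langle r_m,r_l\rangle-\sum_{i<L}\langle r_m,H_i\rangle. \tag{A.2}
$$

**Step 1: Old learners contribute little.** For each $s\ge0$ with $l_s:=2^{-s}l\ge1$, take $q_s=\lceil(m/l_s)^{a/2}\rceil$ copies of the round sampler on $(l_s/2,l_s]$, each scaled by $-1/q_s$. Their total width is at most

$$
K\sum_sm^{a/2}l_s^{a/2}\le K\delta^{a/2}m^a\le k_{m+1}/2,
$$

provided $\delta$ is small. Add $\lfloor k_{m+1}/2\rfloor$ neuron samplers for $y$, scaled to form an average. The total mean is $r_l$.

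By (2.3), the gains on $(l_s/2,l_s]$ sum to at most $E_{\lfloor l_s/2\rfloor}\le4^pBl_s^{-p}$. The expected costs therefore sum to at most

$$
KB\sum_s(l_s/m)^{a/2}l_s^{1-p}+O(m^{-a})\le\big(K\delta^{1+a/2-p}+o(1)\big)Bm^{1-p}.
$$

Here we used $p<(1+a)/3<1+a/2$. Also $\|r_l\|^2\le Bl^{-p}=o(Bm^{1-p})$. Lemma 2 and (A.1) give

$$
\limsup|\langle r_m,r_l\rangle|/E_m\le K\delta^{(1+a/2-p)/2}, \tag{A.3}
$$

with $K$ independent of $\theta$ and $L$.

**Step 2: Recent learners define a dual feasible function.** Each $H_i$ is a difference of two residuals, so $\|H_i\|^2=O(E_m)$. Pass to a subsequence along which the limits

$$
d_i=\lim\frac1{E_m}\sum_{j\in\mathcal I_i}\gamma_j,\qquad v_i=\lim\frac{|\langle r_m,H_i\rangle|}{E_m}
$$

exist. By (2.3) and (A.1),

$$
\sum_{i<s}d_i\le\theta^{-sp}-1\qquad(s\le L). \tag{A.4}
$$

Put $\ell_i=\theta^i(1-\theta)$. Consider a list $i_1,\dots,i_q$ that either is a singleton or satisfies $\sum_s\theta^{i_sa}<1$. For large $m$, one round sampler for each $\mathcal I_{i_s}$ fits into total width $k_{m+1}$.

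Scale these samplers by numbers $\pm t_s$, with signs matching $\langle r_m,H_{i_s}\rangle$. In Lemma 2, the term $\|S\|^2=O(E_m)$ is negligible compared with $mE_m$. In the limit,

$$
\Big(\sum_st_sv_{i_s}\Big)^2\le p\sum_st_s^2\,\ell_{i_s}d_{i_s}.
$$

In particular, $v_i^2\le p\ell_id_i$. Setting $u_i=v_i^2/(p\ell_id_i)$ and optimizing over the $t_s$ gives $\sum_su_{i_s}\le1$.

Define $u(t)=u_i$ on $(\theta^{ia},\theta^{(i-1)a}]$ for $1\le i<L$, and $u=0$ elsewhere. Then $u$ is dual feasible.

**Step 3: The contradiction.** Put $W_0=1$ and $W_i=W(\theta^{i-1})$ for $i\ge1$. Since $W$ increases, Lemma 1 gives

$$
\sum_{1\le i<L}\ell_iu_i/W_i\le1/P.
$$

The sequence $W_i$ is nonincreasing, so Abel summation and (A.4) give

$$
\sum_{i<L}d_iW_i\le\sum_{i<L}\big(\theta^{-(i+1)p}-\theta^{-ip}\big)W_i\le p\Lambda_\theta,\qquad\Lambda_\theta:=\int_0^1x^{-1-p}\,W\big(\min(1,x/\theta^2)\big)\,dx.
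$$

By Cauchy–Schwarz, $\sum_{i\ge1}v_i\le p\sqrt{\Lambda_\theta/P}$. Also $v_0^2\le p(1-\theta)(\theta^{-p}-1)$. Insert these bounds and (A.3) into (A.2), and let $L\to\infty$:

$$
1\le\sqrt{p(1-\theta)(\theta^{-p}-1)}+p\sqrt{\Lambda_\theta/P}.
$$

We have $W(x)\le Kx^{(1+P+a)/2}$ and $(1+P+a)/2>p$. By dominated convergence and Lemma 1, $\lim_{\theta\uparrow1}\Lambda_\theta\le1/P$. Thus $1\le p/P$, a contradiction. ∎

## Appendix B: Proof of Theorem 6

For an arbitrary $p>P$, we construct instances with $E_m=m^{-p(1+2b)+o(1)}$, where $b\to0$ as $\lambda\to0$. This suffices, since $p$ may first be decreased slightly.

Take $\Psi,G,\delta,x_1,\sigma,\kappa$ from Lemma 3. Set $\varepsilon=(1-\sigma)/4$ and $N_0=2\delta^{-a}$. Choose $0<\nu\le1/(2N_0)$ so small that $x_1^a<1-2\nu$ and

$$
\sigma\sum_iu_\star(t_i)\le1-3\varepsilon \tag{B.1}
$$

whenever at most $2N_0$ numbers $t_i\in(0,1]$ sum to at most $1/(1-2\nu)$. This is possible because $u_\star$ is dual feasible and uniformly continuous.

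The remaining parameters are chosen in this order: a large integer $M$, a small $\beta\le1/2$, and a small $b_0\le1$. We put $\lambda_0=\beta^2b_0$ and $b=\lambda/\beta^2\in[0,b_0]$.

In the estimates below, $K$ is independent of $M$, $\beta$ and $b$. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly in the indices and in $b$.

### B.1 The Residuals

Let $\rho_j$, $j\ge M$, be vectors with Gram matrix $G$. For $j>M$, put $d_j=\rho_{j-1}-\rho_j$. Since $\Psi=1$ near $1$,

$$
d_j\perp\rho_j,\qquad D_j:=\|d_j\|^2=(j-1)^{-p}-j^{-p}\sim pj^{-p-1}.
$$

Define

$$
\hat e_j=\frac{d_j}{\sqrt{D_j}},\qquad\mu_j=\frac{bD_j}{\|\rho_j\|^2},\qquad e_j=\frac{d_j+\mu_j\rho_j}{\sqrt{D_j}}. \tag{B.2}
$$

For a round $m>M$, let $l=\lfloor\delta(m-1)\rfloor$. Let $\mathcal O=\operatorname{span}\{\rho_M,\dots,\rho_l\}$ if $l>M$, and $\mathcal O=\{0\}$ otherwise. Then $\rho_i\perp\mathcal O$ for all $i\ge m-1$.

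Call an index $j$ *recent* if $j>\max(l,M)$. This includes all $j\ge m$. Write $c_j=\langle\rho_{m-1},e_j\rangle$, and let $e_j'$ be the projection of $e_j$ onto $\mathcal O^\perp$. We claim:

- **(R1)** $|c_j|\le K_0\sqrt{D_m}$ for all $j>M$, where $K_0\ge1$ is independent of $M$, $\beta$ and $b$.
- **(R2)** $c_j^2\le\big(\sigma u_\star((j/m)^a)+Kb+o(1)\big)D_m$ for recent $j<m$.
- **(R3)** $\langle e_i',e_j'\rangle=\mathbf 1_{i=j}+o(1)$ for recent $i,j$.

On the region $s'\le s$, the function $s^{-p}\Psi(s'/s)$ has first derivatives $O(s^{-p-1})$ and second derivatives $O(s^{-p-2})$. Hence

$$
|\langle\rho_i,\hat e_j\rangle|\le K\sqrt{D_j}\quad(M\le i<j),\qquad|\langle\hat e_i,\hat e_j\rangle|\le K/j\quad(M<i<j). \tag{B.3}
$$

If $M<j\le l$, then $c_j=0$. For recent $j<m$, with $x=j/m$,

$$
\langle\rho_{m-1},d_j\rangle=-m^{-p-1}\big(\Psi'(x)+o(1)\big),\qquad\text{so}\qquad\frac{\langle\rho_{m-1},\hat e_j\rangle^2}{D_m}=\frac{x^{1+p}\Psi'(x)^2}{p^2}+o(1).
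$$

For recent $j$, replacing $\hat e_j$ by $e_j$ changes the inner product with $\rho_{m-1}$ by

$$
b\sqrt{D_j}\,\frac{G(j,m-1)}{G(j,j)}\in\big[0,Kb\sqrt{D_m}\big].
$$

These facts, with (B.3) and (4.1), prove (R1) and (R2).

For (R3), suppose $l>M$. The vectors $\hat e_{M+1},\dots,\hat e_l,\rho_l/\|\rho_l\|$ span $\mathcal O$. The same linear combinations are orthonormal under the kernel $\max(i,j)^{-p}$. By Lemma 3, their Gram matrix is therefore at least $\kappa$ times the identity. By (B.3), for $j>l$ the projection of $\hat e_j$ onto $\mathcal O$ has squared norm at most

$$
\frac K\kappa\Big(\frac l{j^2}+\frac{D_j}{\|\rho_l\|^2}\Big)\le\frac Kj .
$$

Together with (B.3) and $\|e_j-\hat e_j\|\le Kj^{-1/2}$, this proves (R3). If $l\le M$, there is no projection to bound.

To supply the first $M$ rounds, take mutually orthogonal vectors $d_1,\dots,d_M$ that are orthogonal to every $\rho_j$, $j\ge M$. Choose their squared norms so that

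$$
D_1>\dots>D_M>K_0^2D_{M+1}.
$$

For $j\le M$, set $\rho_{j-1}=\rho_j+d_j$ and extend the definitions (B.2). The whole sequence $D_j$ is strictly decreasing.

### B.2 The Neurons

Take $b_0$ small enough that $\mu_j\le1/2$ for all $j$. For $j\ge1$, set $\beta_j^2=\beta^2/(1-\mu_j)\le2\beta^2$. Then

$$
\|e_j\|^2=1+b\mu_j\le2,\qquad\|e_j\|^2+\lambda/\beta_j^2=1+b. \tag{B.4}
$$

Choose $M'\ge M$ such that $l>M$ in every round $m>M'$. Put $e_0=\rho_0/\|\rho_0\|$, $\beta_0=\beta$ and $k_0=2k_{M'}$.

Let $\mathcal Z$ consist of the blocks (4.3) for $j\ge0$. All these neurons lie in the unit ball. Let $y$ be the average of block $0$, which is a positive multiple of $\rho_0$.

**Claim.** *At residual $r=\rho_{m-1}$, every featurizer of width $k_m$ that is not drawn entirely from block $m$ has gain less than $(1+b)D_m$.*

The claim implies the theorem. Indeed, $\langle\rho_{m-1},e_m\rangle=(1+b)\sqrt{D_m}$. By Lemma 4(ii) and (B.4), block $m$ attains the gain $(1+b)D_m$, with the unique learner $d_m+\mu_m\rho_m$. The next residual is $(1-\mu_m)\rho_m$. Problem (2.1) is homogeneous in the residual, so by induction

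$$
E_m=\frac{\|y\|^2}{\|\rho_0\|^2}\,\|\rho_m\|^2\prod_{j\le m}(1-\mu_j)^2.
$$

Since $j\mu_j\to bp$, this is $m^{-p(1+2b)+o(1)}$ as $m\to\infty$.

### B.3 Proof of the Claim

We apply (4.4), and call its $j$-th summand the *term* of block $j$. Constants in $O_M(\cdot)$ may depend on $M$, but not on $\beta$ or $b$.

**Initial blocks.** Let $m\le M'$, and let $v\in\operatorname{span}\{\rho_i:i\ge M\}$ satisfy $\|v\|^2\le2D_m$. Block $0$ has $\varphi_0\le1/2$, so its term is $O_M(\beta^2)$.

For $1\le j\le\min(m-1,M)$, we have $r-v\perp d_j$, and hence $\langle r-v,e_j\rangle=O_M(b)$. Also $\pi_j\ge b/(2k_{M'})$. The term of block $j$ is therefore $O_M(b)$, and it is zero when $b=0$.

**Rounds $m\le M$.** Here $\langle r,e_j\rangle=(1+b)\sqrt{D_j}$ for $m\le j\le M$. For $j>M$, (R1) gives $|\langle r,e_j\rangle|=|\langle\rho_M,e_j\rangle|<\sqrt{D_m}$.

If $q_j=k_j$ for some $j\ge m$, then that block fills the featurizer, and the claim follows from Lemma 4(ii). Otherwise, every used block $j\ge m$ has $\pi_j\ge1/(2\beta^2k_M)$. Taking $v=0$ bounds the gain by $O_M(\beta^2+b)$, which is less than $D_m$ for small $\beta$ and $b_0$.

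**Rounds $m>M$.** For large $M$, every recent $j$ has $k_j\ge k_m/N_0$, so $\varphi_j\le N_0q_j/k_m$. Call a block *heavy* if it is recent and $\varphi_j>1-\nu$. Call $v$ *admissible* if

$$
v\in\operatorname{span}\{\rho_i:i\ge M\},\qquad v\perp\mathcal O,\qquad\|v\|^2\le2D_m.
$$

For small $\beta$ and $b_0$, and every admissible $v$,

$$
\text{the term of each used block that is not heavy is at most }\varepsilon D_m\,q_j/k_m. \tag{B.5}
$$

There are three kinds of blocks to check.

- A recent block that is not heavy has $\pi_j\ge\nu/(2\beta^2\varphi_j)$. Its numerator is at most $(K_0+2)^2D_m$ by (R1).
- If $l>M$, a block that is not recent has $e_j\in\mathcal O+\operatorname{span}\{d_1,\dots,d_M\}$. Its numerator is zero.
- If $l\le M$, then $m\le M'$, and the blocks that are not recent are the initial blocks treated above. Only finitely many rounds are involved.

**Case 1: Some block $j\ge m$ is heavy.** Then $k_j<k_m/(1-\nu)$, so $(m-1)/j\ge x_1$ for large $M$. Thus $\langle r,\rho_i\rangle=\|\rho_i\|^2$ for $i=j-1,j$, and $c_j=(1+b)\sqrt{D_j}$.

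Put $s=1-q_j/k_m\in[0,\nu)$. Every other recent block has $\varphi_i\le N_0\nu\le1/2$, so it is not heavy. Since $\varphi_j\le1-s$ and $\beta_j^2\le1/2$, we have $\pi_j\ge2s+\lambda/\beta_j^2$.

Take $v=c_je_j/(\|e_j\|^2+\pi_j)$. By (B.4),

$$
\|v\|^2+\frac{\langle r-v,e_j\rangle^2}{\pi_j}=\frac{c_j^2}{\|e_j\|^2+\pi_j}\le\frac{(1+b)^2D_j}{1+b+2s}\le(1+b)\Big(1-\frac s2\Big)D_j .
$$

In particular, $v$ is admissible. By (B.5), the gain is at most $(1+b)(1-s/2)D_j+\varepsilon sD_m$. This is less than $(1+b)D_m$ unless $j=m$ and $s=0$.

**Case 2: Every heavy block has $j<m$.** Let $\mathcal S$ be the set of heavy blocks, possibly empty. Then $\sum_{\mathcal S}k_j\le k_m/(1-\nu)$. Hence $|\mathcal S|\le2N_0$ and, for large $M$, $\sum_{\mathcal S}(j/m)^a\le1/(1-2\nu)$.

Let $v$ be the projection of $r$ onto $\operatorname{span}\{e_j':j\in\mathcal S\}$. Since $r\perp\mathcal O$, we have $\langle r,e_j'\rangle=c_j$. By (R3), (R2) and (B.1),

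$$
\|v\|^2\le(1+o(1))\sum_{j\in\mathcal S}c_j^2\le(1-2\varepsilon)D_m
$$

for large $M$ and small $b_0$. So $v$ is admissible.

The vector $r-v$ is orthogonal to $\mathcal O$ and to each $e_j'$ with $j\in\mathcal S$. The heavy terms therefore vanish. By (B.5), the gain is at most $(1-\varepsilon)D_m$. This proves the claim and the theorem. ∎

## Appendix C: Proof of Theorem 7

### C.1 Upper Bound

Let $B_m=1+\sum_{j\le m}\|\mathbf w_j\|_1$, and let $F_m=E_{m-1}-\gamma_m=E_m+\lambda\|\mathbf w_m\|^2$. The vector $r_{m-1}/B_{m-1}$ lies in the closed convex hull of $\pm\mathcal Z$. Lemma 2, with $k_m$ neuron samplers, gives

$$
E_{m-1}^2\le\gamma_m\big(E_{m-1}+(1+\lambda)B_{m-1}^2/k_m\big).
$$

If $F_m>0$, this rearranges to $1/F_m\ge1/E_{m-1}+k_m/((1+\lambda)B_{m-1}^2)$. Since $E_j\le F_j$, summation yields

$$
E_m\le F_m\le(1+\lambda)B_{m-1}^2/n_m. \tag{C.1}
$$

Group the rounds by the value of $\lfloor\log_2n_j\rfloor$, and let $j$ be the first round of a group. Then $\|\mathbf w_j\|_1\le\sqrt{n_jF_j/\lambda}$.

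The other rounds of the group have total width less than $n_j$. By (2.3), their total penalty is at most $E_j$. So their $\ell^1$ norms also sum to at most $\sqrt{n_jF_j/\lambda}$.

By (C.1), each group multiplies $B$ by at most $1+2\sqrt{1+1/\lambda}$. Applying (C.1) once more proves (i).

### C.2 Lower Bound

Put $\tau_m=k_m/\lambda$, $X_i=(4/3)^i$ and $\Delta_i=X_i-X_{i-1}=X_{i-1}/3$.

**Step 1: Epochs.** Set $\alpha_0=1/3$. Given $\alpha_{i-1}$, let $L_i=\Delta_i/\alpha_{i-1}$. Let epoch $i$ be the shortest stretch of subsequent rounds with $\prod(1+\tau_m/L_i)\ge60$. Choose $\theta_i\in(0,1/50]$ such that

$$
\theta_i\prod_{m\in\text{epoch }i}\big(1+(1-\theta_i)\tau_m/L_i\big)=1. \tag{C.2}
$$

A solution exists because the left side vanishes at $0$ and, by Bernoulli's inequality, is at least $60^{0.98}/50>1$ at $1/50$. Put $\alpha_i=\theta_i\alpha_{i-1}$. Note that $L_i\ge L_1=1$.

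**Step 2: Neurons.** For $i\ge1$, let $V_i=\sum_{j\ge i}\alpha_j(\Delta_j+\Delta_{j+1})$. Since $\Delta_j+\Delta_{j+1}=\frac79X_{j-1}$, summing a geometric series gives $V_i\le\alpha_iX_{i-1}$. Define a symmetric matrix by

$$
\Gamma_{ii}=V_{i+1}+\alpha_i\Delta_{i+1}\quad(i\ge0),\qquad\Gamma_{li}=V_iX_l/X_{i-1}\quad(0\le l<i).
$$

We have $\Gamma_{ii}\ge\alpha_iX_i/3$ and $0\le\Gamma_{li}\le\alpha_iX_l$. Hence $\Gamma_{li}/\sqrt{\Gamma_{ll}\Gamma_{ii}}\le3\cdot8^{-(i-l)}$. The normalized off-diagonal row sums are at most $6/7$, so $\Gamma$ is the Gram matrix of some vectors $R_0,R_1,\dots$.

Take the neurons $z_0=y=R_0$ and $z_i=(R_{i-1}-R_i)/\Delta_i$ for $i\ge1$. Direct substitution gives

$$
\langle R_{i-1},z_i\rangle=\alpha_{i-1},\qquad\langle R_i,z_i\rangle=\alpha_i,\qquad\|z_i\|^2=(1-\theta_i)/L_i\le1.
$$

Moreover, $|\langle R_i,z_j\rangle|$ equals $V_i/X_{i-1}$ for $j<i$, and is at most $3\alpha_{i+1}$ for $j\ge i+2$. Also $\|z_0\|^2=\Gamma_{00}\le\alpha_0$. Thus $|\langle R_i,z_j\rangle|\le\alpha_i$ for all $i,j$. By convexity,

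$$
|\langle r,z_j\rangle|\le\langle r,z_i\rangle\qquad\text{for all }j\text{ and all }r\in[R_{i-1},R_i]. \tag{C.3}
$$

**Step 3: The run.** We show by induction that epoch $i$ moves the residual along the segment from $R_{i-1}$ to $R_i$.

Given the current residual $r$, let $r'=r-tz_i$, where $t$ solves $t=\tau_m\langle r',z_i\rangle$. This divides the correlation with $z_i$ by $1+\tau_m\|z_i\|^2$. By (C.2), $r'$ stays on the segment, and it equals $R_i$ at the end of the epoch.

For any network $h=A\mathbf w$ of width $k_m$, we have $\lambda\|\mathbf w\|^2\ge\|\mathbf w\|_1^2/\tau_m$. By (C.3), also $\langle r',h\rangle\le t\|\mathbf w\|_1/\tau_m$. Expanding the square gives

$$
\|r-h\|^2+\lambda\|\mathbf w\|^2\ \ge\ \|r'\|^2+\frac{t^2}{\tau_m}+\|h-tz_i\|^2+\frac{(\|\mathbf w\|_1-t)^2}{\tau_m}.
$$

The value $\|r'\|^2+t^2/\tau_m$ is attained by $k_m$ equally weighted copies of $z_i$. So $h_m=tz_i$ is the unique optimal learner.

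**Step 4: Counting.** Suppose exactly $i-1$ epochs are complete after round $m$. Then $\langle r_m,z_i\rangle\ge\alpha_{i-1}/60$, and so

$$
E_m\ge\frac{\langle r_m,z_i\rangle^2}{\|z_i\|^2}\ge\frac{\Delta_i^2}{3600\,L_i}. \tag{C.4}
$$

Let $T_i$ be the value of $n/\lambda$ at the end of epoch $i$, and let $\tau$ be the last $\tau_m$ of that epoch. Then $T_i\ge L_i\log60>4L_i$. By (C.2) and the minimality of the epoch,

$$
L_{i+1}=\frac{4L_i}{3\theta_i}\le80(L_i+\tau)\le100\,T_i .
$$

For $i\ge2$, the rounds under consideration satisfy $T_{i-1}\le n_m/\lambda\le T_{i-1}+60L_i\le6001\,T_{i-1}$. They therefore produce at most $14$ values of $\lfloor\log_2n_m\rfloor$. For $i=1$, they satisfy $n_m\le60\lambda$.

Consequently, $J_m\le14i+K(\lambda)$ and $L_i\le\max(1,100n_m/\lambda)$. Since $\Delta_i^2=(16/9)^i/16$ and $\log(16/9)/14>1/25$, inequality (C.4) proves (ii). ∎

## References

- M. Ainsworth and J. Dong. Galerkin neural networks: a framework for approximating variational equations with error control. *SIAM J. Sci. Comput.*, 2021.
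- A. Chowdhary, E. Newman and D. Verma. Boost like a (Var)Pro: trust-region gradient boosting via variable projection. arXiv:2603.23658, 2026.
- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
- S. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Math. Program.*, 2001.
- N. Karmarkar. Probabilistic analysis of some bin-packing problems. *FOCS*, 1982.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- S. Konyagin and V. Temlyakov. Rate of convergence of pure greedy algorithm. *East J. Approx.*, 1999.
- E. Liu and V. Temlyakov. Super greedy type algorithms. arXiv:1010.5423, 2010.
- E. Livshits. Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.*, 2009.
- E. Livshitz and V. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 2003.
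- R. Loulou. Probabilistic behaviour of optimal bin-packing solutions. *Oper. Res. Lett.*, 1984.
- H. Lu and R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 2020.
- G. Lueker. Bin packing with items uniformly distributed over intervals $[a,b]$. *FOCS*, 1983.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Sil'nichenko. Rate of convergence of greedy algorithms. *Math. Notes*, 2004.
- E. Tadmor, S. Nezzar and L. Vese. A multiscale image representation using hierarchical $(BV,L^2)$ decompositions. *Multiscale Model. Simul.*, 2004.
- Y. Wang and C.-Y. Lai. Multi-stage neural networks: function approximator of machine precision. arXiv:2307.08934, 2023.
- N. Zozoulenko, D. Falkowski, T. Cass and L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.
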